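\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\length}{\mathrm{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Rigidity in the Minimization of Discretized Curve Length]{
Rigidity in the Minimization of Curve Length \\
using Finite Differences and Numerical Integration \\
in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing a discretized length over sequences of points can give the wrong Riemannian distance, however many points are used. We ask for which smooth metrics on $\R^D$ the discrete minimum, with no restriction on the size of the steps, converges to the distance for every pair of endpoints.
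Our main result is a Liouville theorem for the midpoint rule: among metrics bounded above and below by positive multiples of the Euclidean metric, this happens only for constant ones. For the left-endpoint rule and complete metrics, it happens exactly when the metric is a Killing tensor of Euclidean space. The rigidity does not extend to all quadrature rules. For $D\ge2$ we construct a non-constant metric with the same two-sided bounds for which every positive rule of sufficiently high degree converges.
\end{abstract}

\maketitle

\section{Introduction}

A common way to compute a Riemannian distance is to replace curves by sequences of points, derivatives by finite differences, and integrals by quadrature. When this is applied to the energy functional, the discrete minima converge to the squared distance for large classes of metrics \cite{RW,Kit}. When it is applied to the length functional, convergence can fail. Nothing then forces the steps to be short, and a long step can skip regions where the metric is large. Rumpf and Wirth \cite[Remark 4.12]{RW} sketched a counterexample. Kitaoka \cite[Section 5]{Kit} proved that, for the metric $(2-\cos x_1)^2g_{\mathrm{Euc}}$ on $\R^2$, two points at distance $8\pi$ have discrete distance $4\pi$ for every number of steps.

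In that example the quadrature nodes of a long step can all be placed where the metric is smallest. A general metric has no such points: different directions are cheap at different places, and the infima need not be attained. In this paper, we ask for which metrics the direct discretization of length does converge. We answer this for both rules of \cite{Kit}, in a class of metrics containing the one studied there, and we show that the answer is different for rules of high degree.

We first fix the terminology. Let $D\ge1$, let $|\cdot|$ be the Euclidean norm, and let $g_x(u,u)=u^\top H(x)u$ be a smooth Riemannian metric on $\R^D$ with distance $d^g$. We call $g$ \emph{constant} if $H$ does not depend on $x$. We call it \emph{uniformly elliptic} if there are $c_1,c_2>0$ with
\begin{equation}\label{eq:elliptic}
c_1|u|^2\le g_x(u,u)\le c_2|u|^2\quad\text{for all }x,u\in\R^D .
\end{equation}
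A \emph{rule} $Q$ consists of finitely many nodes $\theta_j\in[0,1]$ and weights $w_j>0$ with $\sum_jw_j=1$. It has \emph{degree at least $n$} if $\sum_jw_jf(\theta_j)=\int_0^1f$ for all polynomials $f$ of degree at most $n$. The cost of a step from $x$ to $y$ and the discrete length of a sequence of points are
\[
W_Q^g(x,y):=\sum_jw_j\,g_{x+\theta_j(y-x)}(y-x,y-x)^{1/2},
\qquad
\length^g_{Q,N}(x_0,\dots,x_N):=\sum_{n=0}^{N-1}W^g_Q(x_n,x_{n+1}).
\]
For non-empty sets $X^{(0)},X^{(1)}\subset\R^D$, and in particular for two points, we put
\[
d^g_{Q,N}(X^{(0)},X^{(1)}):=\inf\bigl\{\length^g_{Q,N}(x_0,\dots,x_N)\bigm| x_0\in X^{(0)},\ x_N\in X^{(1)}\bigr\}.
\]
We say that \emph{$Q$ converges for $g$} if
\[
\lim_{N\to\infty}d^g_{Q,N}(x,y)=d^g(x,y)\quad\text{for all }x,y\in\R^D .
\]
Asking for convergence between all pairs of sets gives the same notion (Proposition~\ref{prop:onestep}). The \emph{midpoint rule}, written $Q=\mathrm{mid}$, has the single node $1/2$. This is the rule called trapezoidal in \cite{Kit}. The \emph{left-endpoint rule} has the single node $0$.

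Our main theorem concerns the midpoint rule.

\begin{theorem}\label{theo:mid}
Let $g$ be a smooth, uniformly elliptic Riemannian metric on $\R^D$. Then the midpoint rule converges for $g$ if and only if $g$ is constant. If $g$ is not constant, there are non-empty open sets $V^{(0)},V^{(1)}\subset\R^D$ and $\varepsilon>0$ such that
\[
d^g_{\mathrm{mid},N}(x,y)\le d^g(x,y)-\varepsilon
\quad\text{for all }x\in V^{(0)},\ y\in V^{(1)},\ N\ge1 .
\]
\end{theorem}

Thus every non-constant metric covered by the energy estimates of \cite{Kit} is a counterexample for the length. No periodicity, no asymptotics at infinity and no bound on the derivatives of $g$ are assumed. An equivalent formulation is that a smooth, uniformly elliptic metric satisfying
\begin{equation}\label{eq:M}
d^g(x-v,x+v)\le2\,g_x(v,v)^{1/2}\quad\text{for all }x,v\in\R^D
\end{equation}
is constant.

The proof of Theorem~\ref{theo:mid} studies limits of rescaled solutions of \eqref{eq:M}. These may oscillate, so a limit assigns a compact set of matrices to each point. We first prove a H\"older estimate for nearly constant solutions on a ball. It holds up to the boundary under a one-sided bound outside the ball. We next prove a strong maximum principle for the set-valued limits. We then choose a minimal set among those that occur and have more than one element, and rescale at a suitable extreme point of it to reach a contradiction. Hence all limits are single-valued, and the theorem follows by viewing $g$ from far away.

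For the left-endpoint rule, a first-order expansion gives the answer for all complete metrics. The metric $g$ is a \emph{Killing tensor of Euclidean space} if $g_{x+tv}(v,v)$ is independent of $t\in\R$ for all $x,v\in\R^D$.

\begin{theorem}\label{theo:left}
Let $g$ be a smooth, complete Riemannian metric on $\R^D$. Let $Q$ be the left-endpoint rule, or any rule with $\sum_jw_j\theta_j\ne1/2$. Then $Q$ converges for $g$ if and only if $g$ is a Killing tensor of Euclidean space. In that case every rule converges for $g$, and if $g$ is also uniformly elliptic, then it is constant.
\end{theorem}

For $D\ge2$, the metric $g_x(v,v)=|v|^2+|x|^2|v|^2-(x\cdot v)^2$ is a non-constant Killing tensor which dominates $g_{\mathrm{Euc}}$. So the upper bound in \eqref{eq:elliptic} cannot be dropped from Theorem~\ref{theo:mid}.

Any fixed rule samples a long step at only finitely many points, so one might expect Theorem~\ref{theo:mid} to hold for every rule. This is false.

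\begin{theorem}\label{theo:high}
There is an integer $n_0$ with the following property. For every $D\ge2$ there is a non-constant, smooth, uniformly elliptic metric $g$ on $\R^D$, with $H$ globally Lipschitz, such that every rule of degree at least $n_0$ converges for $g$. In particular, all Gauss--Legendre rules with sufficiently many nodes converge for $g$.
\end{theorem}

The metric in Theorem~\ref{theo:high} is the pull-back of the Euclidean metric by a spiral map. In the plane, every straight segment is longer than the geodesic with the same endpoints, by an amount which exceeds the quadrature error at all positions and scales.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:dg} collects preliminary facts. Section~\ref{sec:onestep} reduces convergence to an inequality for a single step. Theorems~\ref{theo:mid}, \ref{theo:left} and~\ref{theo:high} are proved in Sections~\ref{sec:mid}, \ref{sec:left} and~\ref{sec:high}, respectively.

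\section{Related work}\label{sec:related}

\subsection*{Discretization of length and energy}
The closest results are the counterexamples in \cite{RW,Kit}; see Table~\ref{tab:comparison}. Positive results for the length are available when the steps are forced to be short. Davis and Sethuraman \cite{DS} prove convergence of the left-endpoint length on random geometric graphs whose connection radius tends to zero. Taupin \cite{Tau} estimates the error of graph approximations of conformal metrics. Kyaw and Kelly \cite[Theorem 1]{KK} show that the midpoint cost of one short step agrees with the distance up to a cubic error. Inequality \eqref{eq:M} instead prescribes the sign of the error, for steps of every size. We know of no earlier classification of the metrics that satisfy it for $D\ge2$.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.9cm}|p{3.8cm}|p{6.2cm}|}
\hline
Discrete length & \cite{Kit} & Present paper\\ \hline
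Midpoint rule & fails for one metric & fails for every non-constant uniformly elliptic metric\\ \hline
Left-endpoint rule & fails for the same metric & among complete metrics, converges exactly for Killing tensors\\ \hline
High degree & not considered & converges for a non-constant uniformly elliptic metric if $D\ge2$\\ \hline
\end{tabular}
\medskip
\caption{Convergence for all endpoints, for smooth metrics on $\R^D$.}
\label{tab:comparison}
\end{table}

\subsection*{The Hermite--Hadamard inequality}
For $D=1$ and $g=f^2dx^2$, inequality \eqref{eq:M} says that the mean of $f$ over each interval is at most its value at the midpoint. This classically characterizes concavity (cf.\ \cite{NP}), and a positive concave function on $\R$ is constant. For $D\ge2$ the geodesic can leave the segment, and concavity is lost. For example, the pull-back of $g_{\mathrm{Euc}}$ by the quadratic diffeomorphism $(x_1,x_2)\mapsto(x_1,x_2+x_1^2)$ satisfies \eqref{eq:M} with equality. Its speed along horizontal lines is $(1+4x_1^2)^{1/2}$, which is strictly convex.

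\subsection*{Origin of the methods}
We borrow the method of proving H\"older estimates by rescaling and contradiction from Simon \cite{Sim}, and the upper relaxed limit from Barles and Perthame \cite{BP}. Repeated rescaling inside a compact class of limits is familiar from the dimension reduction of Federer \cite{Fed}. Killing tensors of Euclidean space are classical objects, described for example in \cite{Tho}. The map in Section~\ref{sec:high} is a smoothed version of the logarithmic spiral map, a standard example in the theory of bi-Lipschitz maps (cf.\ \cite{Joh}).

\section{Differential geometry}\label{sec:dg}

For a symmetric matrix $A$ we write $A[p]:=p^\top Ap$ and denote the operator norm by $\|A\|$. Inequalities between symmetric matrices refer to their quadratic forms. The \emph{closed} Euclidean ball is $B_r(x)$, and $B_r:=B_r(0)$. We mostly describe a metric by its inverse matrix $G:=H^{-1}$. The Cauchy--Schwarz inequality gives
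\begin{equation}\label{eq:CS}
(p\cdot v)^2\le G(x)[p]\;g_x(v,v).
\end{equation}
A metric with $H\ge c_1I$ for some $c_1>0$ is complete. By the Hopf--Rinow theorem, any two points of a complete metric on $\R^D$ are joined by a smooth minimal geodesic of constant speed.

The following expansion is standard.

\begin{proposition}\label{prop:expansion}
Let $g$ be smooth, let $v\ne0$, and put $\sigma(t):=g_{x+tv}(v,v)^{1/2}$. Then, as $t\to0$,
\[
d^g(x,x+tv)=|t|\bigl(\sigma(0)+\tfrac t2\sigma'(0)+O(t^2)\bigr).
\]
\end{proposition}

\begin{proof}
Let $\Gamma$ be the bilinear map given by the Christoffel symbols at $x$. The geodesic equation gives $\Exp_x(w)=x+w-\frac12\Gamma(w,w)+O(|w|^3)$. Hence $x+tv=\Exp_x(w)$ with $w=tv+\frac{t^2}2\Gamma(v,v)+O(|t|^3)$. The formula for the Christoffel symbols gives $g_x(\Gamma(v,v),v)=\sigma(0)\sigma'(0)$. Therefore
\[
d^g(x,x+tv)^2=g_x(w,w)=t^2\sigma(0)^2+t^3\sigma(0)\sigma'(0)+O(t^4).\qedhere
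\]
\end{proof}

We also need the fact that Killing tensors of sublinear growth are constant, in a form which uses only a cone of directions. Fix a unit vector $e$ and put
\[
P:=\{q\in\R^D\mid |q|=1,\ q\cdot e\ge1/2\},\qquad \R^D_+:=\{x\in\R^D\mid x\cdot e>0\}.
\]

\begin{proposition}\label{prop:killing}
Let $\Omega$ be $\R^D$ or $\R^D_+$. Let $U$ be a field of symmetric matrices on $\Omega$ with $\|U(x)\|=o(|x|)$ as $|x|\to\infty$. Suppose that $U(x+tq)[q]=U(x)[q]$ for all $x\in\Omega$, $q\in P$ and $t\ge0$. Then $U$ is constant.
\end{proposition}

\begin{proof}
Let $x,x'\in\Omega$, and let $q$ be a unit vector with $q\cdot e>1/2$. For large $T$, both $Tq-x$ and $Tq-x'$ are positive multiples of elements of $P$. Hence
\[
U(x)[Tq-x]-U(x')[Tq-x']=U(Tq)[Tq-x]-U(Tq)[Tq-x']=o(T^2).
\]
Dividing by $T^2$ and letting $T\to\infty$ gives $U(x)[q]=U(x')[q]$. Two quadratic forms that agree on a non-empty open cone are equal.
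\end{proof}

\section{Characterization of convergence via a single step}\label{sec:onestep}

In this section, we remove the limit $N\to\infty$ from the problem.

\begin{proposition}\label{prop:onestep}
Let $g$ be a smooth, complete metric on $\R^D$. A rule $Q$ converges for $g$ if and only if
\begin{equation}\label{eq:onestep}
d^g(x,y)\le W^g_Q(x,y)\quad\text{for all }x,y\in\R^D .
\end{equation}
If \eqref{eq:onestep} holds, then $d^g_{Q,N}(X^{(0)},X^{(1)})\to d^g(X^{(0)},X^{(1)})$ for all non-empty sets $X^{(0)},X^{(1)}$. If it fails, then there is $\varepsilon>0$ such that $d^g_{Q,N}\le d^g-\varepsilon$ for all $N$ on a product of two non-empty open sets.
\end{proposition}

\begin{proof}
Let $\gamma\colon[0,1]\to\R^D$ be a minimal geodesic from a point of $X^{(0)}$ to a point of $X^{(1)}$. By uniform continuity, the discrete length of the sequence $x_n=\gamma(n/N)$ tends to the length of $\gamma$. Taking the infimum over the endpoints, we get
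\[
\limsup_{N\to\infty}d^g_{Q,N}(X^{(0)},X^{(1)})\le d^g(X^{(0)},X^{(1)}).
\]
If \eqref{eq:onestep} holds, the triangle inequality gives $d^g_{Q,N}\ge d^g$, and convergence follows.

If \eqref{eq:onestep} fails, then by continuity $W^g_Q\le d^g-\varepsilon$ on a product of non-empty open sets, for some $\varepsilon>0$. The sequence $(x,y,\dots,y)$ shows that $d^g_{Q,N}(x,y)\le W^g_Q(x,y)$ for every $N$.
\end{proof}

\section{Length minimization via midpoint rule}\label{sec:mid}

This section is devoted to Theorem~\ref{theo:mid}. Section~\ref{sec:holder} gives the H\"older estimate, and Section~\ref{sec:limits} introduces the set-valued limits. Section~\ref{sec:smp} proves the maximum principle. Section~\ref{sec:fibers} derives two criteria for single-valuedness, and Section~\ref{sec:proofmid} concludes.

For the midpoint rule, \eqref{eq:onestep} is the inequality \eqref{eq:M}. It is preserved when $g$ is pulled back by an invertible affine map or multiplied by a positive constant. In particular, it is preserved by the operations
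\begin{equation}\label{eq:invariance}
G\mapsto G(x_0+r\,\cdot)\quad(r>0),\qquad G\mapsto T^{-1}G(T\,\cdot)\,T^{-\top}\quad(T\text{ invertible}).
\end{equation}
The first of these also preserves the constants in \eqref{eq:elliptic}.

\subsection{A H\"older estimate up to the boundary}\label{sec:holder}

In the next proposition, no lower bound for $G$ is assumed outside $B_1$.

\begin{proposition}\label{prop:holder}
There are $\eta_0\in(0,1)$ and $C_0>0$, depending only on $D$, with the following property. Let $g$ be a smooth, complete metric on $\R^D$ satisfying \eqref{eq:M} and
\[
G\le(1+\eta_0)I\ \text{ on }B_2,\qquad G\ge(1-\eta_0)I\ \text{ on }B_1 .
\]
Then $\|G(z)-G(z')\|\le C_0|z-z'|^{1/2}$ for all $z,z'\in B_1$.
\end{proposition}

\begin{proof}
Step 1: We introduce a one-sided seminorm. For $z\in B_1$, let $P(z)$ be the set of unit vectors $p$ with $|p\cdot z|\ge|z|/2$. Let $\kappa\ge0$ be the least number such that
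\begin{equation}\label{eq:kappa}
G(x)[p]-G(z)[p]\le\kappa|x-z|^{1/2}\quad\text{for all }z\in B_1,\ x\in B_2,\ p\in P(z).
\end{equation}
It is finite because $G$ is smooth.

Given $z,z'\in B_1$, there is a unit vector $p_0$ with $|p_0\cdot z|\ge|z|/\sqrt2$ and $|p_0\cdot z'|\ge|z'|/\sqrt2$. (If both points are non-zero, bisect the smaller angle between the lines they span.) All unit vectors $p$ with $|p-p_0|\le1/5$ then belong to $P(z)\cap P(z')$. The supremum of $|A[p]|$ over these $p$ is a norm on symmetric matrices. By rotation invariance, it is equivalent to $\|A\|$ with constants depending only on $D$. Applying \eqref{eq:kappa} to $z,z'$ in both orders, we obtain $C_0=C_0(D)$ with
\begin{equation}\label{eq:twosided}
\|G(z)-G(z')\|\le C_0\kappa|z-z'|^{1/2}\quad\text{for all }z,z'\in B_1 .
\end{equation}
It remains to show that $\kappa\le1$ if $\eta_0$ is small enough.

Step 2: We rescale. Suppose that there are fields $G_k$ satisfying the hypotheses with $\eta_k\to0$ in place of $\eta_0$, and with $\kappa_k>1$. Choose $z_k\in B_1$, $x_k\in B_2\setminus\{z_k\}$ and $p_k\in P(z_k)$ such that
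\[
G_k(x_k)[p_k]-G_k(z_k)[p_k]\ge a_k/2,\qquad\text{where }r_k:=|x_k-z_k|,\quad a_k:=\kappa_kr_k^{1/2}.
\]
The left-hand side is at most $2\eta_k$, so $r_k^{1/2}\le a_k\le4\eta_k\to0$. After an orthogonal change of coordinates, and a change of the sign of $p_k$ if necessary, we have $z_k=-|z_k|e$ and $p_k\in P\subset P(z_k)$. Put
\[
\tilde G_k(x):=G_k(z_k+r_kx),\qquad U_k:=\frac{\tilde G_k-\tilde G_k(0)}{a_k},\qquad \xi_k:=\frac{x_k-z_k}{r_k}.
\]
Then $\tilde G_k(0)\to I$, $|\xi_k|=1$, $U_k(\xi_k)[p_k]\ge1/2$, and
\begin{equation}\label{eq:upper}
\tilde G_k(x)\le(1+\eta_k)I,\qquad U_k(x)[q]\le|x|^{1/2}\qquad\text{for }|x|\le1/r_k,\ q\in P .
\end{equation}

By \eqref{eq:twosided}, $U_k$ is $\frac12$-H\"older with constant $C_0$ on $\Omega_k:=(B_1-z_k)/r_k$, and it vanishes at $0\in\Omega_k$. The expression $|z_k+r_kx|^2$ is convex in $|z_k|\in[0,1]$, so
\[
|z_k+r_kx|^2\le\max\{r_k^2|x|^2,\ 1-2r_k\,x\cdot e+r_k^2|x|^2\}.
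\]
Thus each compact subset of $\R^D_+$ lies in $\Omega_k$ for large $k$. Passing to a subsequence, we may assume that $\xi_k\to\xi$, $p_k\to p\in P$, and $U_k\to U$ locally uniformly on $\R^D_+$, where $\|U(x)\|\le C_0|x|^{1/2}$.

Step 3: We prove a mean value inequality on all of $\R^D$. Let $q_k\to q$ be any convergent sequence in $P$, and define
\[
u(x):=\limsup_{k\to\infty,\ y\to x}U_k(y)[q_k]\in[-\infty,|x|^{1/2}].
\]
This function is upper semicontinuous, and $u(x)=U(x)[q]$ for $x\in\R^D_+$. We claim that
\begin{equation}\label{eq:submean}
u(x)\le\frac1{2s}\int_{-s}^su(x+tq)\,dt\quad\text{for all }x\in\R^D,\ s>0 .
\end{equation}

We may assume that $u(x)>-\infty$. Along a subsequence there are $y_k\to x$ with $U_k(y_k)[q_k]\to u(x)$. Put $m_k:=\tilde G_k(y_k)[q_k]$ and $v_k:=\tilde G_k(y_k)q_k$. Since $a_k\to0$, we have $m_k\to1$. Moreover $q_k\cdot v_k=m_k$, and \eqref{eq:upper} gives $|v_k|^2\le(1+\eta_k)m_k$. Hence $|v_k-q_k|\to0$.

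In the metric with inverse matrix $\tilde G_k$, the vector $v_k$ has squared norm $m_k$ at $y_k$. Let $\gamma_k\colon[-s,s]\to\R^D$ be a minimal geodesic of this metric from $y_k-sv_k$ to $y_k+sv_k$. By \eqref{eq:M}, its constant speed is at most $m_k^{1/2}$. By \eqref{eq:upper}, $|\dot\gamma_k|^2\le(1+\eta_k)m_k$ as long as $\gamma_k$ stays in $B_{1/r_k}$. For large $k$ it therefore stays in a fixed bounded set, and
\[
\frac1{2s}\int_{-s}^s|\dot\gamma_k-q|^2dt\le(1+\eta_k)m_k-2v_k\cdot q+1\to0 .
\]
It follows that $\gamma_k(t)\to x+tq$ uniformly. By Jensen's inequality and \eqref{eq:CS},
\[
m_k^2=\Bigl(\frac1{2s}\int_{-s}^sq_k\cdot\dot\gamma_k\,dt\Bigr)^2\le\frac{m_k}{2s}\int_{-s}^s\tilde G_k(\gamma_k(t))[q_k]\,dt .
\]
We divide by $m_k$, subtract $\tilde G_k(0)[q_k]$, and divide by $a_k$. The result is
\[
U_k(y_k)[q_k]\le\frac1{2s}\int_{-s}^sU_k(\gamma_k(t))[q_k]\,dt .
\]
The integrands are uniformly bounded above by \eqref{eq:upper}, so Fatou's lemma gives \eqref{eq:submean}.

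Step 4: We show that $f(t):=u(x+tq)$ is constant for each $x\in\R^D$. Suppose that $f(t_1)>f(t_0)$. Replacing $t$ by $-t$ if necessary, we may assume that $t_1>t_0$. Choose $\varepsilon>0$ with $f(t_1)-\varepsilon t_1>f(t_0)-\varepsilon t_0$. The function $f(t)-\varepsilon t$ is upper semicontinuous and tends to $-\infty$ as $t\to\infty$. It therefore has a largest maximum point $t_*$ on $[t_0,\infty)$, and $t_*>t_0$. Its mean over a small interval centered at $t_*$ is strictly less than its value at $t_*$. This contradicts \eqref{eq:submean}.

Step 5: We conclude. Step 4, applied to the constant sequences $q_k=q\in P$, shows that $U$ satisfies the hypotheses of Proposition~\ref{prop:killing}. So $U$ is constant, and the bound $\|U(x)\|\le C_0|x|^{1/2}$ gives $U=0$. Now take $q_k=p_k$. The corresponding function $u$ vanishes on $\R^D_+$ and is constant on lines of direction $p$. Every such line meets $\R^D_+$, because $p\cdot e\ge1/2$. Hence $u=0$ on $\R^D$. But $u(\xi)\ge1/2$, a contradiction.
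\end{proof}

\subsection{Set-valued limits of metrics}\label{sec:limits}

Fix $0<c_1\le c_2$. Let $\cM$ be the set of inverse matrix fields $G$ of smooth metrics satisfying \eqref{eq:elliptic} and \eqref{eq:M}. They take values in the compact set $\cK$ of symmetric matrices $A$ with $c_2^{-1}I\le A\le c_1^{-1}I$.

We say that a sequence $G_k\in\cM$ \emph{converges} to a closed set $\cS\subset\R^D\times\cK$ if the graphs converge in the sense of Painlev\'e and Kuratowski. This means that every point of $\cS$ is the limit of a sequence $(x_k,G_k(x_k))$, and that every accumulation point of a sequence of this form lies in $\cS$. We then call $\cS$ a \emph{limit}. Any sequence of subsets of a Euclidean space which all meet a fixed bounded set has a subsequence that converges in this sense \cite[Theorem 4.18]{RoW}. So every sequence in $\cM$ has a convergent subsequence.

The sets $\cS(x):=\{A\mid(x,A)\in\cS\}$ are the \emph{fibers} of $\cS$. They are non-empty and compact. The definition and the compactness of $\cK$ give the following properties.
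\begin{itemize}
\item[(L1)] For each $A\in\cS(x)$ there are $x_k\to x$ with $G_k(x_k)\to A$.
\item[(L2)] For compact $K\subset\R^D$, the set $\cS(K):=\bigcup_{x\in K}\cS(x)$ is compact, and each neighborhood of it contains $G_k(K)$ for all large $k$.
\item[(L3)] Each neighborhood of $\cS(x)$ contains $\cS(B_r(x))$ for some $r>0$.
\end{itemize}
Let $\cF$ be the family of all fibers of all limits. By translation, every member of $\cF$ is the fiber of some limit at the origin.

\begin{proposition}\label{prop:compact}
The family $\cF$ is compact for the Hausdorff distance.
\end{proposition}

\begin{proof}
The non-empty compact subsets of $\cK$ form a compact space, so it suffices to show that $\cF$ is closed. Let $S_j=\cS_j(0)$ converge to $S$. By (L3), there is $r_j>0$ such that $\cS_j(B_{r_j})$ lies in the open $1/j$-neighborhood of $S_j$. Let $G$ be a sufficiently late member of a sequence converging to $\cS_j$, and put $G_j':=G(r_j\,\cdot)\in\cM$. By (L2), $G_j'(B_1)$ lies in the $1/j$-neighborhood of $S_j$. By (L1), applied to a finite net in $S_j$, the set $S_j$ lies in the $1/j$-neighborhood of $G'_j(B_{1/j})$. Hence the limit of any convergent subsequence of $(G_j')$ has fiber $S$ at the origin.
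\end{proof}

The next proposition magnifies the region where the fields begin to move away from a given element of a fiber.

\begin{proposition}\label{prop:zoom}
Let $S\in\cF$, $A\in S$ and $0<\eta<\max_{A'\in S}\|A'-A\|$. Then there is a sequence $G_k'\in\cM$, converging to a limit $\cS'$ whose fibers all lie in $S$, such that
\[
G'_k(0)\to A,\qquad\max_{x\in B_1}\|G_k'(x)-A\|=\eta .
\]
\end{proposition}

\begin{proof}
Let $G_k$ converge to $\cS$ with $\cS(0)=S$, and choose $A'\in S$ with $\|A'-A\|>\eta$. By (L1) there are $x_k,y_k\to0$ with $G_k(x_k)\to A$ and $G_k(y_k)\to A'$. For large $k$, the continuity of $G_k$ gives $r_k\in(0,|y_k-x_k|)$ with $\max_{B_{r_k}(x_k)}\|G_k-A\|=\eta$. Take a convergent subsequence of $G_k':=G_k(x_k+r_k\,\cdot)$. Since $x_k+r_kx\to0$ uniformly for $x$ in bounded sets, all fibers of its limit lie in $\cS(0)$.
\end{proof}

\subsection{A strong maximum principle}\label{sec:smp}

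For a non-empty compact set $S\subset\cK$ and $p\in\R^D$, put
\[
\Phi_S(p):=\max_{A\in S}A[p],\qquad S^p:=\{A\in S\mid A[p]=\Phi_S(p)\}.
\]
We call $p\ne0$ \emph{regular for $S$} if the vector $Ap$ is the same for all $A\in S^p$. If $\Phi_S$ is differentiable at $p\neq0$, then $p$ is regular. Indeed, for $A\in S^p$ the function $\Phi_S-A[\,\cdot\,]$ has a minimum at $p$, so $2Ap=\nabla\Phi_S(p)$. Since $\Phi_S$ is convex, almost every $p$ is regular for $S$.

\begin{proposition}\label{prop:smp}
Let $\cS$ be a limit whose fibers all lie in a compact set $S\subset\cK$, and let $p$ be regular for $S$. If one fiber of $\cS$ meets $S^p$, then every fiber of $\cS$ meets $S^p$.
\end{proposition}

\begin{proof}
Let $G_k$ converge to $\cS$. Scale $p$ so that $\Phi_S(p)=1$, and let $v$ be the common value of $Ap$ for $A\in S^p$. Then
\begin{equation}\label{eq:pv}
p\cdot v=1,\qquad A^{-1}v=p\quad\text{for all }A\in S^p .
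\end{equation}
The set $Z:=\{x\mid\cS(x)\cap S^p\ne\emptyset\}$ is closed and non-empty.

Step 1: We show that for each $y\notin Z$ there is $c_y>0$ such that
\begin{equation}\label{eq:gap}
\bigl(A^{-1}[x-y]\bigr)^{1/2}-|p\cdot(x-y)|\ge c_y\quad\text{for all }x\in Z,\ A\in\cS(x).
\end{equation}
Choose $r>0$ with $B_r(y)\cap Z=\emptyset$. By (L2), there is $\tau>0$ such that $G_k[p]^{1/2}\le1-\tau$ on $B_r(y)$ for large $k$. Also by (L2), $G_k[p]^{1/2}\le1+o(1)$ uniformly on each bounded set.

Let $x\in Z$ and $A\in\cS(x)$, and take $x_k\to x$ with $G_k(x_k)\to A$. Let $\gamma_k$ be a unit-speed minimal geodesic of the $k$-th metric from $y$ to $2x_k-y$. By \eqref{eq:M}, its length satisfies
\[
\ell_k\le2\bigl(G_k(x_k)^{-1}[x_k-y]\bigr)^{1/2}.
\]
Since $|\dot\gamma_k|\le c_1^{-1/2}$, these curves stay in a bounded set. For large $k$ they end outside $B_r(y)$, so they spend time at least $c_1^{1/2}r$ in this ball. By \eqref{eq:CS},
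\[
2|p\cdot(x_k-y)|\le\int_0^{\ell_k}G_k(\gamma_k(t))[p]^{1/2}dt\le(1+o(1))\ell_k-\tau c_1^{1/2}r .
\]
Letting $k\to\infty$ gives \eqref{eq:gap} with $c_y=\tau c_1^{1/2}r/2$, which does not depend on $x$ or $A$.

Step 2: We show that $Z$ contains a line. Let $x_0\in Z$, $A\in\cS(x_0)\cap S^p$ and $T\in\R$. By \eqref{eq:pv}, the left-hand side of \eqref{eq:gap} vanishes for $x=x_0$ and $y=x_0+Tv$. Hence $x_0+Tv\in Z$.

Step 3: Let $y\in\R^D$ be arbitrary, and put $w:=x_0-y$. By Step 2 we can choose $A_T\in\cS(x_0+Tv)\cap S^p$. By \eqref{eq:pv}, the left-hand side of \eqref{eq:gap} for $x=x_0+Tv$ and $A=A_T$ equals
\[
\bigl(T^2+2T\,p\cdot w+A_T^{-1}[w]\bigr)^{1/2}-|T+p\cdot w| .
\]
Since $0\le A_T^{-1}[w]\le c_2|w|^2$, this tends to $0$ as $T\to\infty$. By Step 1, $y\in Z$.
\end{proof}

\subsection{Fibers consisting of one matrix}\label{sec:fibers}

Put $\varepsilon_0:=\eta_0/c_2$, with $\eta_0$ as in Proposition~\ref{prop:holder}.

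\begin{proposition}\label{prop:single}
A set $S\in\cF$ has exactly one element in each of the following cases:
\begin{itemize}
\item[(i)] $\diam S<\varepsilon_0$;
\item[(ii)] there is $A\in S$ with $A'\le A$ for all $A'\in S$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), let $A$ be any element of $S$. In both cases we apply the second operation in \eqref{eq:invariance} with $T=A^{1/2}$. It replaces each matrix $A'$ by $A^{-1/2}A'A^{-1/2}$, and in particular $A$ by $I$. It also changes $c_1$ and $c_2$, which is harmless because the preceding propositions hold for all values of these constants. We keep the notation $S$ for the transformed fiber.

(i) Before the transformation we had $\|A^{-1}\|\le c_2$, so now $\|A'-I\|<\eta_0$ for all $A'\in S$. Let $G_k$ converge to $\cS$ with $\cS(0)=S$. By (L3) and (L2), there is $r>0$ such that $\|G_k-I\|\le\eta_0$ on $B_{2r}$ for large $k$. Proposition~\ref{prop:holder}, applied to $G_k(r\,\cdot)$, shows that these $G_k$ are equicontinuous on $B_r$. By (L1), any two elements of $\cS(0)$ are then equal.

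(ii) Suppose that $S\ne\{I\}$. Apply Proposition~\ref{prop:zoom} with $A=I$ and a sufficiently small $\eta\in(0,\eta_0]$. Then $G_k'\ge(1-\eta_0)I$ on $B_1$. Every matrix in a fiber of $\cS'$ is at most $I$, so (L2) gives $G_k'\le(1+\eta_0)I$ on $B_2$ for large $k$. By Proposition~\ref{prop:holder}, a subsequence of $G_k'$ converges uniformly on the closed ball $B_1$ to a continuous field $G'$ with
\begin{equation}\label{eq:nontrivial}
G'(0)=I,\qquad\max_{B_1}\|G'-I\|=\eta .
\end{equation}
In particular $\cS'(x)=\{G'(x)\}$ for $|x|<1$.

Since $\Phi_S(p)=|p|^2$, every $p\ne0$ is regular for $S$, and $I\in\cS'(0)\cap S^p$. Proposition~\ref{prop:smp} gives $G'(x)[p]=|p|^2$ for all $p$ and all $|x|<1$. By continuity $G'=I$ on $B_1$, contradicting \eqref{eq:nontrivial}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:mid}}\label{sec:proofmid}

\begin{proposition}\label{prop:allsingle}
Every member of $\cF$ has exactly one element.
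\end{proposition}

\begin{proof}
Step 1: We choose a minimal fiber. Suppose that the family $\cF_*$ of members of $\cF$ with more than one element is non-empty. By Proposition~\ref{prop:single}(i),
\[
\cF_*=\{S\in\cF\mid\diam S\ge\varepsilon_0\}.
\]
This family is compact by Proposition~\ref{prop:compact}. Choose $S\in\cF_*$ minimizing the continuous function $S\mapsto\int_{B_1}\Phi_S(p)\,dp$.

Step 2: We choose an element of $S$. Put $S_0:=S$. For $j=1,\dots,D$, choose $p_j$ regular for $S_{j-1}$ and outside the span of $p_1,\dots,p_{j-1}$, and put $S_j:=(S_{j-1})^{p_j}$. This is possible because almost every vector is regular. The sets $S_j$ are non-empty, compact and decreasing. Any two matrices in $S_D$ take the same value on each vector of the basis $p_1,\dots,p_D$. Hence $S_D=\{A\}$ for a single matrix $A$.

Step 3: We rescale at $A$. Since $\max_{A'\in S}\|A'-A\|\ge\varepsilon_0/2$, Proposition~\ref{prop:zoom} applies with $\eta=\varepsilon_0/3$. It gives a limit $\cS'$ whose fibers lie in $S$. The fiber $\cS'(0)$ contains $A$ and has diameter at most $2\varepsilon_0/3$. By Proposition~\ref{prop:single}(i),
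\begin{equation}\label{eq:origin}
\cS'(0)=\{A\}.
\end{equation}
By compactness of $B_1\times\cK$, some fiber of $\cS'$ contains a matrix at distance $\eta$ from $A$.

Step 4: Suppose that every fiber of $\cS'$ has one element. If all fibers lie in $S_{j-1}$, then \eqref{eq:origin} and Proposition~\ref{prop:smp} show that they all meet $S_j$, and hence lie in $S_j$. By induction they all lie in $S_D=\{A\}$. This contradicts the last sentence of Step 3.

Step 5: Therefore some fiber $S'$ of $\cS'$ belongs to $\cF_*$. Since $S'\subset S$, we have $\Phi_{S'}\le\Phi_S$. Both functions are continuous and homogeneous, so the choice of $S$ forces $\Phi_{S'}=\Phi_S$. Thus $S'$ meets $S^p$ for every $p$. By Proposition~\ref{prop:smp} and \eqref{eq:origin}, $A[p]=\Phi_S(p)$ for all regular $p$, and by density for all $p$. This means that $A'\le A$ for all $A'\in S$. Proposition~\ref{prop:single}(ii) now contradicts $S\in\cF_*$.
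\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:mid}]
A constant metric satisfies \eqref{eq:M} with equality. Conversely, suppose that $g$ satisfies \eqref{eq:elliptic} and \eqref{eq:M}. The fields $G_k:=G(k\,\cdot)$ belong to $\cM$, and a subsequence converges to a limit $\cS$. For each $x\in\R^D$ we have $G_k(x/k)=G(x)$ and $x/k\to0$. Hence $\cS(0)$ contains every value of $G$. By Proposition~\ref{prop:allsingle}, $G$ is constant. Both assertions of the theorem now follow from Proposition~\ref{prop:onestep}.
\end{proof}

\section{Length minimization via left-endpoint rule}\label{sec:left}

For the rules in Theorem~\ref{theo:left}, short steps already decide the question.

\begin{proof}[Proof of Theorem~\ref{theo:left}]
Suppose that $Q$ converges for $g$, and put $\bar\theta:=\sum_jw_j\theta_j$. Fix $x$ and $v\ne0$, and let $\sigma(t):=g_{x+tv}(v,v)^{1/2}$. Then $W_Q^g(x,x+tv)=|t|\sum_jw_j\sigma(\theta_jt)$. Propositions~\ref{prop:onestep} and~\ref{prop:expansion} give
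\[
0\le W_Q^g(x,x+tv)-d^g(x,x+tv)=|t|\,t\,\bigl(\bar\theta-\tfrac12\bigr)\sigma'(0)+O(|t|^3).
\]
This holds for both signs of $t$, so $\sigma'(0)=0$. As $x$ and $v$ are arbitrary, $g$ is a Killing tensor of Euclidean space.

Conversely, if $g$ is such a tensor, then for any rule $W_Q^g(x,y)$ equals the length of the segment from $x$ to $y$. Hence \eqref{eq:onestep} holds. If $g$ is also uniformly elliptic, Proposition~\ref{prop:killing} with $U=H$ and $\Omega=\R^D$ shows that it is constant.
\end{proof}

\section{Length minimization via rules of high degree}\label{sec:high}

It remains to prove Theorem~\ref{theo:high}. Section~\ref{sec:spiral} defines the metric. Section~\ref{sec:excess} bounds from below the amount by which segments fail to be minimal, and Section~\ref{sec:proofhigh} compares this with the quadrature error. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

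\subsection{A spiral metric}\label{sec:spiral}

Identify $\R^2$ with $\mathbb C$, keeping the notation $z\cdot v$ for the real inner product. Put
\[
\phi(z):=z\,e^{i\log(1+|z|^2)},\qquad g:=\phi^*g_{\mathrm{Euc}} .
\]
The map $\phi$ is a diffeomorphism with inverse $z\mapsto ze^{-i\log(1+|z|^2)}$. Hence $d^g(x,y)=|\phi(x)-\phi(y)|$. Differentiation gives
\[
g_z(v,v)^{1/2}=|v+M_zv|,\qquad M_zv:=\frac{2(z\cdot v)}{1+|z|^2}\,iz .
\]
Since $M_z^2=0$ and $\|M_z\|\le2$, the bounds \eqref{eq:elliptic} hold with $c_1=1/9$ and $c_2=9$. The derivatives of $z\mapsto M_z$ are bounded, so $H$ is Lipschitz. The metric is not constant, because $g_0(1,1)=1$ and $g_1(1,1)=2$.

Every oriented line can be parametrized as $z(t)=\omega\rho\,(t+ib)$, where $|\omega|=1$, $b\in(-1,1)$ and $\rho=(1-b^2)^{-1/2}$. Then $1+|z(t)|^2=\rho^2(1+t^2)$. So $\phi(z(t))$ is a non-zero constant multiple of
\[
\zeta(t):=(t+ib)\,e^{i\log(1+t^2)} .
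\]
Write $\zeta'=\sigma e^{i\psi}$ with $\sigma>0$ and $\psi$ smooth.

\begin{proposition}\label{prop:spiral}
For all $b\in(-1,1)$, $t\in\R$ and $1\le j\le5$,
\[
\frac13\le\sigma(t)\le3,\qquad|\sigma^{(j)}(t)|\le\frac{C}{(1+|t|)^{j+1}},\qquad\frac{|t|}{1+t^2}\le|\psi'(t)|\le\frac{C|t|}{1+t^2}.
\]
\end{proposition}

\begin{proof}
The first estimate holds because $\sigma(t)=g_{z(t)}(\omega,\omega)^{1/2}$. We compute
\[
\zeta'(t)=\frac{1-2bt+t^2+2it^2}{1+t^2}\,e^{i\log(1+t^2)} .
\]
Thus $\sigma=R^{1/2}/(1+t^2)$, where $R:=(1-2bt+t^2)^2+4t^4$. As $R$ never vanishes, $\sigma$ is smooth in $(b,t)\in[-1,1]\times\R$. In terms of $\tau=1/t$ we have
\[
\sigma=\frac{\bigl((1-2b\tau+\tau^2)^2+4\bigr)^{1/2}}{1+\tau^2},
\]
which is smooth in $(b,\tau)\in[-1,1]^2$. These two facts give the second estimate.

Finally,
\[
\psi'(t)=\frac{2t}{1+t^2}+\frac{4t(1-bt)}{R}=\frac{2t}{1+t^2}\Bigl(1+\frac{2(1-bt)(1+t^2)}{R}\Bigr).
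\]
The last factor is bounded above, since $R\ge(1+t^2)^2/9$. For $|t|\le1$ it is at least $1$. For $|t|\ge1$ it is at least $3/4$, because
\[
2(1-bt)(1+t^2)\ge-4t^2(|t|-1)\ge-t^4\ge-R/4 .\qedhere
\]
\end{proof}

\subsection{Excess length of segments}\label{sec:excess}

For an interval $J=[m-s,m+s]$ with $s>0$, define
\[
\delta(J):=\int_J\sigma\,dt-\Bigl|\int_J\zeta'\,dt\Bigr|,\qquad\lambda(J):=\frac{s}{1+|m|+s}\in(0,1).
\]

\begin{proposition}\label{prop:excess}
For all $b\in(-1,1)$ and all $J$, we have $\delta(J)\ge c\,s\,\lambda(J)^4$.
\end{proposition}

\begin{proof}
The substitution $(t,b)\mapsto(-t,-b)$ changes $\zeta$ only by a sign, so we may assume that $m\ge0$. Put $T:=m+s$ and $\mu:=sT/(1+T^2)$. Since $s\le T$, we have $\lambda(J)^2\le\mu\le1$. Proposition~\ref{prop:spiral} gives
\[
c\mu/s\le|\psi'|\le C\mu/s\quad\text{on }[T/2,T].
\]
Hence there is an absolute constant $\varepsilon\in(0,1/2]$ such that $\psi$ varies by at most $1$ on $J':=[T-\varepsilon s,T]$. This interval lies in $J\cap[T/2,T]$, and $\psi$ is monotone on it. Therefore
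\begin{align*}
\Bigl(\int_{J'}\sigma\,dt\Bigr)^2-\Bigl|\int_{J'}\zeta'\,dt\Bigr|^2
&=\int_{J'}\int_{J'}\sigma(t)\sigma(t')\bigl(1-\cos(\psi(t)-\psi(t'))\bigr)\,dt\,dt'\\
&\ge\frac{c\mu^2}{s^2}\int_{J'}\int_{J'}(t-t')^2\,dt\,dt'\ge c\,s^2\mu^2 .
\end{align*}
Since $\sigma\le3$, the left-hand side is at most $3s\,\delta(J')$. The triangle inequality gives $\delta(J)\ge\delta(J')$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{theo:high}}\label{sec:proofhigh}

\begin{proof}[Proof of Theorem~\ref{theo:high}]
We begin with $D=2$ and the metric of Section~\ref{sec:spiral}. Let $Q$ have degree at least $4$. For $J=[m-s,m+s]$, put
\[
\mathcal E(J):=\Bigl|\int_J\sigma\,dt-2s\sum_jw_j\,\sigma(m-s+2s\theta_j)\Bigr| .
\]
For $x=z(m-s)$ and $y=z(m+s)$ we have
\[
W^g_Q(x,y)-d^g(x,y)\ge\rho\,\bigl(\delta(J)-\mathcal E(J)\bigr).
\]
By Proposition~\ref{prop:onestep}, it suffices to prove $\mathcal E(J)\le\delta(J)$ for all $b$ and $J$. Write $\lambda=\lambda(J)$.

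Step 1: We treat small $\lambda$. If $\lambda\le1/3$, then $1+|t|\ge(1+|m|+s)/3$ on $J$. The rule integrates the Taylor polynomial of $\sigma$ of degree $4$ at $m$ exactly, and its weights are positive with sum $1$. So Proposition~\ref{prop:spiral} gives
\[
\mathcal E(J)\le Cs^6\max_J|\sigma^{(5)}|\le Cs\lambda^5 .
\]
By Proposition~\ref{prop:excess}, there is an absolute constant $\lambda_0>0$ such that $\mathcal E(J)\le\delta(J)$ whenever $\lambda\le\lambda_0$.

Step 2: We treat $\lambda\ge\lambda_0$. Let
\[
\Delta_Q:=\sup_{0\le\theta\le1}\Bigl|\sum_{\theta_j\le\theta}w_j-\theta\Bigr| .
\]
Integration by parts, as in Koksma's inequality \cite[Chapter 2]{KN}, gives
\[
\mathcal E(J)\le2s\,\Delta_Q\int_\R|\sigma'|\,dt\le Cs\,\Delta_Q .
\]
Since $\delta(J)\ge cs\lambda_0^4$, we are done if $\Delta_Q$ is smaller than a certain absolute constant.

This holds for all rules of degree at least some $n_0\ge4$. Indeed, let $Q_n$ be any rules with $Q_n$ of degree at least $n$. By the Weierstrass theorem, the probability measures defined by their nodes and weights converge weakly to Lebesgue measure on $[0,1]$. The limiting distribution function is continuous, so the distribution functions converge uniformly. That is, $\Delta_{Q_n}\to0$.

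Step 3: For $D>2$, take the product $\hat g$ of $g$ with the Euclidean metric on $\R^{D-2}$. Write points as $x=(x',x'')$. The triangle inequality in $\R^2$ and the case $D=2$ give
\[
W_Q^{\hat g}(x,y)^2\ge W^g_Q(x',y')^2+|y''-x''|^2\ge d^g(x',y')^2+|y''-x''|^2=d^{\hat g}(x,y)^2 .
\]
So $Q$ converges for $\hat g$. The last assertion follows because the Gauss--Legendre rule with $n$ nodes has positive weights and degree $2n-1$.
\end{proof}

\begin{remark}
We have not computed $n_0$, and we do not determine exactly which rules converge for some non-constant uniformly elliptic metric. In particular, our theorems do not decide this for Simpson's rule or for the rule with nodes $0,1$ and equal weights.
\end{remark}

\section*{Generative AI}
The proofs and the text of this paper were produced by an AI language model.

\end{document}
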